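\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{alg}{Algorithm}

\title{A short convergence proof of the greedy Gauss-Seidel method\\
for the linear least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary.}
We give a short, self-contained proof of the convergence theorem of Zhang and
Li for the greedy Gauss-Seidel method [Zhang Y, and Li H. A novel greedy
Gauss-Seidel method for solving large linear least squares problem.
arXiv:2004.03692]. Each step of the method annihilates one entry of the residual
of the normal equation. This zero gives both the decrease of the error and the
constant $n-1$ in the theorem, and the Cauchy-Schwarz inequality completes the
argument. All three original estimates follow from one sharper inequality.

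\medskip
\noindent\textbf{Keywords:} greedy Gauss-Seidel method, Gauss-Southwell rule,
convergence factor, linear least squares problem

\section{Introduction}\label{sec1}

The Gauss-Seidel method solves a linear least squares problem by correcting one
of its $n$ unknowns at a time, and its speed depends on how that unknown is
chosen. Leventhal and Lewis \cite{LL} proved linear convergence in expectation
for a random choice. Bai and Wu \cite{BW19} improved the convergence factor with
their greedy randomized coordinate descent (GRCD) method.

Zhang and Li \cite{ZL} then proposed the greedy Gauss-Seidel (GGS) method. It
selects a residual entry of largest modulus, that is, it follows the
Gauss-Southwell rule, and it breaks ties by the column norms. Linear convergence
under this rule is classical; see for example \cite[Section 9.4.3]{BV} and
\cite{GO}. The shortest analyses known to us, and the closest to ours, are those
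of Nutini et al.\ \cite[Sections 3 and 5]{NSLFK} and of Frommer and Szyld
\cite[Theorem 2]{FS}. When expressed through the smallest eigenvalue, their
general bounds contain $n$, whereas the theorem in \cite{ZL} has $n-1$ after the
first iteration. These analyses therefore need an additional step to reach that
theorem.

In this note we prove the theorem of \cite{ZL} in full by starting from that
additional step, which makes a separate computation of the new error
unnecessary. We keep the classical plan of comparing the decrease of the error
with the error itself. The simplification is that less is needed to carry it
out: no projector, expansion of the objective, inverse matrix, averaging or
auxiliary lemma. This removes most of the proof in \cite{ZL}. The saving over
\cite{NSLFK,FS}, whose arguments are already brief and cover more general
iterations, is a modest one.

Section \ref{sec2} recalls the method and the existing proofs. Section
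\ref{sec3} contains the theorem and its proof, and Section \ref{sec4} shows by an
example that the constants are attained.

\section{Notation and Preliminaries}\label{sec2}

We write $z^{(j)}$ for the $j$th entry of a vector $z$, $A_{(j)}$ for the $j$th
column of a matrix $A$, $e_j$ for the $j$th coordinate vector, and
$|\mathcal W|$ for the cardinality of a set $\mathcal W$. Further,
$\|z\|_\infty=\max_j|z^{(j)}|$ and $\|z\|_{A^TA}=\|Az\|_2$.

Throughout, $A\in\mathbb R^{m\times n}$ has full column rank,
$b\in\mathbb R^m$, and $n\ge2$. (If $n=1$, one step solves the problem.) The
smallest eigenvalue of $A^TA$ is
\begin{equation}\label{lam}
\lambda=\lambda_{\min}(A^TA)=\min_{z\ne0}\frac{\|Az\|_2^2}{\|z\|_2^2}>0 .
\end{equation}
The minimizer $x_\star=A^\dagger b$ of $\|b-Ax\|_2^2$ satisfies the normal
equation $A^TAx_\star=A^Tb$. For an iterate $x_k$, the error, the residual of
the normal equation and the squared energy norm of the error are thus
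\begin{equation}\label{def}
d_k=x_\star-x_k,\qquad s_k=A^T(b-Ax_k)=A^TAd_k,\qquad
E_k=\|x_k-x_\star\|_{A^TA}^2=d_k^Ts_k .
\end{equation}

\begin{alg}[The GGS method \cite{ZL}]\label{alg1}
Given $x_0\in\mathbb R^n$, repeat for $k=0,1,2,\ldots$:
\begin{enumerate}
\item Form $\mathcal R_k=\{j:\ |s_k^{(j)}|=\|s_k\|_\infty\}$.
\item Choose $j_k\in\mathcal R_k$ maximizing $|s_k^{(j)}|^2/\|A_{(j)}\|_2^2$
over $j\in\mathcal R_k$.
\item Put $x_{k+1}=x_k+t_ke_{j_k}$, where $t_k=s_k^{(j_k)}/\|A_{(j_k)}\|_2^2$.
\end{enumerate}
\end{alg}

The existing proofs first evaluate $E_{k+1}$, using an orthogonal projector and
the Pythagorean theorem \cite{ZL}, a quadratic upper bound for the objective
\cite{NSLFK}, or a term-by-term expansion \cite{FS}. They next bound $E_k$ by
the residual, using an inequality for $A^T$ on the range of $A$ quoted from
\cite{BW18}, a minimization of the strong convexity inequality, or the inverse
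of the system matrix, respectively. To pass from $n$ to $n-1$, one must then
return to the update and check that an entry of the new residual is zero. This
fact is well known; see \cite[Section 5.1]{NSLFK} and \cite{BW18,BW19}. The
proof in \cite{ZL} also averages twice over $\mathcal R_k$ and treats $k=0$ and
$k\ge1$ separately.

\section{A Short Convergence Proof}\label{sec3}

We establish the zero entry first and use it twice. Estimates
(\ref{a})--(\ref{c}) below are those of \cite[Theorem 1]{ZL}.

\begin{thm}\label{thm1}
Let $n_0=n$ and $n_k=n-1$ for $k\ge1$. For every $x_0\in\mathbb R^n$, the
iterates of Algorithm \ref{alg1} converge linearly to $x_\star$ and satisfy
\begin{equation}\label{main}
E_{k+1}\le\left(1-\frac{\lambda}{n_k\|A_{(j_k)}\|_2^2}\right)E_k,
\qquad k=0,1,2,\ldots.
\end{equation}
In particular, with $\beta_k=\sum_{j\in\mathcal R_k}\|A_{(j)}\|_2^2$,
$\alpha=\max_{k\ge0}|\mathcal R_k|$ and $\beta=\max_{k\ge0}\beta_k$,
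\begin{align}
E_1&\le\left(1-\frac{\lambda}{|\mathcal R_0|\,\beta_0\,n}\right)E_0,\label{a}\\
E_{k+1}&\le\left(1-\frac{\lambda}{|\mathcal R_k|\,\beta_k\,(n-1)}\right)E_k,
&&k\ge1,\label{b}\\
E_k&\le\left(1-\frac{\lambda}{\alpha\beta(n-1)}\right)^{k-1}
\left(1-\frac{\lambda}{|\mathcal R_0|\,\beta_0\,n}\right)E_0,&&k\ge1.\label{c}
\end{align}
\end{thm}

\begin{proof}
The update gives $s_{k+1}^{(j_k)}=s_k^{(j_k)}-t_k\|A_{(j_k)}\|_2^2=0$. Since
$d_k-d_{k+1}=t_ke_{j_k}$, factoring the difference of squares
$\|Ad_k\|_2^2-\|Ad_{k+1}\|_2^2$ yields
\begin{equation}\label{drop}
E_k-E_{k+1}=(d_k-d_{k+1})^T(s_k+s_{k+1})=t_ks_k^{(j_k)}
=\frac{\|s_k\|_\infty^2}{\|A_{(j_k)}\|_2^2}.
\end{equation}
For $k\ge1$ the preceding step has left a zero in $s_k$, so every $s_k$ has at
most $n_k$ nonzero entries. By the Cauchy-Schwarz inequality and (\ref{lam}),
\begin{equation}\label{cs}
\lambda E_k^2=\lambda(d_k^Ts_k)^2\le\lambda\|d_k\|_2^2\cdot\|s_k\|_2^2
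\le E_k\cdot n_k\|s_k\|_\infty^2 .
\end{equation}
Hence $\|s_k\|_\infty^2\ge\lambda E_k/n_k$ (trivially so if $E_k=0$), and
(\ref{drop}) gives (\ref{main}).

Estimates (\ref{a}) and (\ref{b}) follow because
$\lambda\le\|A_{(j_k)}\|_2^2\le|\mathcal R_k|\beta_k\le\alpha\beta$, the first
inequality being (\ref{lam}) with $z=e_{j_k}$. The same chain shows that
$q=1-\lambda/(\alpha\beta(n-1))$ lies in $[0,1)$ and that $E_{k+1}\le qE_k$ for
$k\ge1$. This proves (\ref{c}) and the linear convergence.
\end{proof}

\begin{rmk}
Bounding the inner product of error and gradient by the Cauchy-Schwarz
inequality, as in (\ref{cs}), is a familiar device for gradient methods
\cite[Section 2.1.5]{Nes}. The value of the decrease in (\ref{drop}) is
classical \cite{LL}, and (\ref{main}) with $n$ in place of $n_k$ follows from
\cite[Sections 4 and 5]{NSLFK}. When $s_k\ne0$, our proof also allows $n_k$ to
be the actual number of nonzero entries of $s_k$. The support of the residual is
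used in a similar way for the greedy randomized Kaczmarz method in \cite{SHZX}.
\end{rmk}

\begin{rmk}\label{rmk2}
The proof applies to any $j_k\in\mathcal R_k$. If $s_k\ne0$, Step 2 of Algorithm
\ref{alg1} picks a shortest column among those indexed by $\mathcal R_k$, so
that
\[
|\mathcal R_k|\,\beta_k\ge|\mathcal R_k|^2\,\|A_{(j_k)}\|_2^2 .
\]
The decrease guaranteed by (\ref{main}) is therefore at least
$|\mathcal R_k|^2$ times the one guaranteed by (\ref{a}) or (\ref{b}). The two
agree when $|\mathcal R_k|=1$.
\end{rmk}

\section{An Example}\label{sec4}

Let $A$ be the $n\times n$ identity matrix, $b=(1,\ldots,1)^T$ and $x_0=0$. Then
$\lambda=1$, and each step makes one more entry of the iterate exact. Hence
$E_k=|\mathcal R_k|=\beta_k=n-k$ for $0\le k<n$, and $E_n=0$. Table \ref{tab1}
compares the true error reduction with the bounds of Theorem \ref{thm1}.

\begin{table}[ht]
\centering
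\caption{Exact ratios and their bounds in the first two iterations.}\label{tab1}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
$k$ & $E_{k+1}/E_k$ & factor in (\ref{main}) & factor in (\ref{a}) or (\ref{b})\\
\hline
$0$ & $1-1/n$ & $1-1/n$ & $1-1/n^3$\\
$1$ & $1-1/(n-1)$ & $1-1/(n-1)$ & $1-1/(n-1)^3$\\
\hline
\end{tabular}
\end{table}

Equality holds in (\ref{main}) in both iterations, so neither of the constants
$n$ and $n-1$ can be lowered there. The gain $|\mathcal R_k|^2$ of Remark
\ref{rmk2} is attained as well.

\end{document}
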